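# An Approximation Scheme for Maximizing the Number of On-Time Jobs with Euclidean Travel Times and Polynomially Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single vehicle must serve $n$ jobs located in a Euclidean space of fixed dimension. Each job has a handling time and its own deadline, and as many jobs as possible are to be completed on time. For integer data and every fixed $\varepsilon>0$, we give a deterministic algorithm that completes on time at least $1-\varepsilon$ times the optimal number of jobs. No deadline is relaxed. The running time is polynomial in $n$ and in the largest deadline. This is a polynomial-time approximation scheme for polynomially bounded data, a case which is already NP-hard. Earlier schemes for arbitrary deadlines were quasi-polynomial. For unrestricted rational data, the same number of jobs can be completed within $1+\eta$ times their deadlines, in time polynomial in the input length and in $1/\eta$.

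**Keywords:** scheduling, deadlines, Euclidean routing, approximation scheme.

## RÉSUMÉ

Un véhicule doit exécuter $n$ tâches situées dans un espace euclidien de dimension fixée, chacune ayant une durée et une échéance. Pour des données entières et tout $\varepsilon>0$ fixé, on obtient un ordonnancement dont le nombre de tâches terminées à temps vaut au moins $1-\varepsilon$ fois l'optimum. Le temps de calcul est polynomial en $n$ et en la plus grande échéance.

**Mots-clés :** ordonnancement, échéances, schéma d'approximation.

## 1. Introduction

We study the following sequence dependent scheduling problem. Job $j$ has a location $x_j\in\mathbb R^q$, a handling time $h_j\ge0$ and a deadline $d_j$. A vehicle leaves the depot $x_0=0$ at time 0. If job $j$ immediately follows $i$, it takes time

$$t_{ij}=\|x_i-x_j\|+h_j .$$

A *schedule* is a sequence of distinct jobs, and it is *feasible* if each of them is completed by its deadline. The remaining jobs are late. We write OPT for the largest size of a feasible schedule, and $D$ for the largest deadline.

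Gendreau, Laporte and Solomon (1991) considered the minimization of the number of late jobs for a general matrix $(t_{ij})$. They solved the case of jobs on a shoreline whose deadlines increase along the shore, and they tested a branch-and-bound algorithm on instances in the plane. Their work raises the question of which matrix structures make the problem tractable. Our model places no condition on the order of the deadlines. It includes planar distances, a line with handling times, and, when all locations coincide, the problem of Moore (1968).

The maximization version is now called Deadline TSP. In general metrics, Bansal, Blum, Chawla and Meyerson (2004) obtained the ratio $O(\log n)$, and Zhao and Xiao (2026) the ratio $O(\sqrt{\log n/\log\log n})$. Friggstad and Swamy (2021) obtained a constant ratio in time $n^{O(\log n\Delta)}$, for integer distances bounded by $\Delta$.

For Euclidean instances with a *common* deadline, Chen and Har-Peled (2008) gave a polynomial-time approximation scheme; see also Gottlieb, Krauthgamer and Rika (2022). For arbitrary deadlines, Farbstein and Levin (2019) gave a scheme on trees that exceeds the deadlines by a factor $1+\varepsilon$. The closest result is that of Ren and Salavatipour (2024). Their scheme respects the deadlines and applies to integer metrics of doubling dimension $\kappa$, in time $n^{O((\log\Delta/\varepsilon)^{2\kappa+2})}$. This is quasi-polynomial even when $\Delta$ is polynomial in $n$.

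We obtain time $(nD)^{O(1)}$ for Euclidean instances with integer data, for fixed $\varepsilon$ and $q$. To our knowledge, no such scheme was known even in the plane.

Several ingredients come from earlier work. The excess of a path is due to Blum et al. (2007). Chen and Har-Peled charged geometric modifications to the excess, and paid for them by omitting jobs. Segments of geometrically growing excess appear in the papers of Friggstad and Swamy and of Ren and Salavatipour. Random dissections and patching are due to Arora (1998), and Sitters (2013) separates time scales for latency problems.

The new step is a bound on the information that a dynamic program must keep. Guessing the ends of $\Theta(\log D)$ segments takes $\Theta(\log n\log D)$ bits. We show that all the visits of a suitable near-optimal schedule to any one subproblem can be described with $O(\log nD)$ bits *in total*. Some visits need very precise positions and times, but there are few of them.

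Section 2 states the results and reduces them to instances with one unit of slack. Section 3 constructs a structured near-optimal schedule. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 concludes.

## 2. Complexity and reductions

The problem is strongly NP-hard in the plane. Take a grid graph on $n+1$ vertices, put the depot at one of them, and let the others be jobs with $h_j=0$ and $d_j=n$. No job is late if and only if a Hamiltonian path starts at the depot, which is NP-hard to decide (Itai, Papadimitriou and Szwarcfiter, 1982). Unless P = NP, the number of *late* jobs therefore admits no finite ratio in polynomial time, and the algorithm below cannot also be polynomial in $1/\varepsilon$.

Throughout, $q$ and $\varepsilon$ are fixed, and $1/\varepsilon\ge3$ is an integer. Constants, including the exponents of polynomials, may depend on both. Logarithms are in base 2, and $\log^+z=\max\{0,\log z\}$. All algorithms are deterministic.

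**Theorem 1.** If coordinates, handling times and deadlines are integers, a feasible schedule with at least $(1-\varepsilon)\mathrm{OPT}$ jobs can be found in time polynomial in the input length and in $D$.

**Theorem 2.** For rational data and rational $0<\eta\le1$, one can find a schedule with at least $(1-\varepsilon)\mathrm{OPT}$ jobs in which each job $j$ is completed by time $(1+\eta)d_j$. The running time is polynomial in the input length and in $1/\eta$.

Both follow from the next statement, which is proved in Sections 3 to 5.

**Theorem 3.** Let the data be integers, with distinct job locations within distance $D$ of the depot. Suppose that some schedule of $N$ jobs completes each of them at least one time unit early. Then a feasible schedule with at least $(1-11\varepsilon)N$ jobs can be found in time $(nD)^{O(1)}$.

In the two reductions, a loss of an absolute multiple of $\varepsilon$ is absorbed by rescaling $\varepsilon$.

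**Proof of Theorem 2:** Remove the jobs that are late even when served first. The remaining jobs with deadline 0 can be served at the outset at no cost.

Let $R=\lceil16/\eta\rceil$. Discard the jobs for which $\lfloor\log_Rd_j\rfloor$ lies in one residue class modulo $1/\varepsilon$. We try all classes, and one of them loses at most $\varepsilon\,\mathrm{OPT}$. The other jobs form batches. The deadlines of a batch lie in an interval $[B,BR^{1/\varepsilon})$, and those of earlier batches are below $B/R$.

Solve each batch separately, allowing lateness $\eta B/2$. Concatenate the schedules, with a return to the depot after each. Earlier batches delay a batch by at most $8B/R\le\eta B/2$. The optima of the batches sum to at least $(1-\varepsilon)\mathrm{OPT}$.

To solve a batch, put $\mu=3n(n+q)$ and choose the unit so that $\eta B/2=2\mu$. Move the jobs by at most $n+q$ to distinct integer points, and round the handling times up. Completion times change by at most $\mu-1$. Replace $d_j$ by $\lceil d_j\rceil+\mu$. An optimal schedule is now early by at least 1, and any feasible schedule is late by at most $2\mu$ for the unrounded data. The new deadlines are polynomial in $n$ and $1/\eta$, so Theorem 3 applies. □

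**Proof of Theorem 1:** Let $k=1/\varepsilon$ and $\eta_0=(2(k+1)D)^{-2^k}$. Consider a nonzero signed sum of one integer and at most $k$ square roots of integers, each term at most $2D$ in absolute value. It is an algebraic integer with at most $2^k$ conjugates, each at most $2(k+1)D$ in absolute value. Their product is a nonzero integer, so the sum has absolute value at least $\eta_0$.

Apply Theorem 2 with $\eta=\eta_0/(2D)$. Every lateness is then less than $\eta_0$. A *stop* is a maximal run of jobs at one location, the depot being the first stop. An intermediate stop is a *turn* if it is not on the segment joining its two neighbors. The completion time of a job preceded by fewer than $k$ turns involves at most $k$ square roots. Such a job is therefore on time.

If there are at least $k$ turns, delete the one with the fewest jobs among the first $k$. This loses a fraction at most $\varepsilon$. The travel time saved is a positive signed sum of three square roots, hence at least $\eta_0$. All subsequent jobs are then on time as well. □

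## 3. Structured schedules

Consider an instance of Theorem 3. Let $m$ be the least power of two that satisfies $2^{m/2}\ge nD$ and exceeds a sufficiently large constant. Thus $2^{O(m)}=(nD)^{O(1)}$. In this section we assume $N\ge C_0m$ for a large constant $C_0$. Smaller values are treated directly by the algorithm.

A *trajectory* $x(t)$ starts at the depot and moves at speed at most 1. It stands still while a job is handled, and it may wait. The *excess* of a time interval $[t,t']$ is

$$t'-t-\|x(t')-x(t)\|.$$

Excess is nonnegative. The excesses of nonoverlapping subintervals sum to at most the excess of the whole interval.

A *plan* is a trajectory with disjoint time intervals $[\alpha_i,\beta_i]$, called *legs*, in chronological order. The points $a_i=x(\alpha_i)$ and $b_i=x(\beta_i)$ are the *corners*. During leg $i$, the vehicle goes from $a_i$ through a list of jobs, its *route*, to $b_i$. It waits there for the remaining *spare time*. The routes are disjoint, and only their jobs are counted.

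Each leg has a *tolerance* $S_i$. The tolerances are nondecreasing powers of two in $[1/8,2^m]$. We require the following properties.

**(i)** Leg $i$ has excess at most $S_i$. At most $K=O(1)$ legs have the same tolerance, so there are $O(m)$ legs.

**(ii)** The legs are divided into consecutive *eras*. Tolerances in one era differ by a factor at most $m^{12/\varepsilon}$. Tolerances in different eras differ by a factor at least $m^{12}$.

**(iii)** For every $i$ and every $y\ge10$, legs $1,\dots,i$ can be divided into $O(1+\log^+(m/y))$ groups of consecutive legs. Each group spans an interval of excess at most $2^yS_i$.

These properties do not depend on the routes. Property (iii) is the source of the short descriptions, because the integral of its bound over $y\le3m$ is $O(m)$.

**Lemma 1.** There is a plan with at least $(1-8\varepsilon)N$ jobs in which leg $i$ has spare time at least $S_i/(4K)$, and each job $j$ of leg $i$ satisfies

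$$d_j\ge\alpha_i+\|x_j-a_i\|+3S_i. \tag{1}$$

**Proof:** Number the positions of the given schedule $1,\dots,N$. For $k<l$, let $e(k,l)$ be the excess from the departure from position $k$ to the arrival at position $l$. This is the time saved by skipping the positions strictly between them. Put $e(k,k)=0$.

Call the block $[k,l]$ *remote from* $u$ if $l\le u$ and $l-k\le\varepsilon(u-l)$. Let $M(u)$ be the largest value of $e$ on a block remote from $u$. Let $\sigma(u)$ be the largest power of two not exceeding $1+M(u)$. Both functions are nondecreasing, and $M(u)<2\sigma(u)$.

Any range $[k,l]$ with $l\le u$ can be partitioned into

$$O\Big(1+\log\frac{u-k+1}{u-l+1}\Big) \tag{2}$$

blocks remote from $u$. Indeed, take maximal such blocks from right to left. Each multiplies the value of $u-l+1$ for the remaining range by at least $1+\varepsilon/2$.

*Saving time.* Start with $u=N$. While $M(u)>0$, skip the interior of a block $[k,l]$ attaining $M(u)$, and set $u:=k$. Each step skips at most $\varepsilon(u-l)$ jobs. The ranges $(l,u]$ are disjoint, so at most $\varepsilon N$ jobs are lost. The positions in $[l,u]$ are advanced by at least $M(u)$. Every remaining position $v$ is therefore early by at least $1+M(v)\ge\sigma(v)$. No excess between remaining positions has increased.

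*Discarding jobs.* We now stop counting the following positions, without changing the trajectory. Positions keep their original numbers.

(a) For each $\rho\in\{1,2,4,\dots,m\}$, let $w_\rho=\lfloor\varepsilon N/\rho^2\rfloor$. Discard $u$ if $u+w_\rho>N$ or $\sigma(u+w_\rho)>2^{m/\rho}\sigma(u)$. If $w_\rho=0$, nothing is discarded. Otherwise at most $\rho+1$ positions are discarded in each residue class modulo $w_\rho$, since $1\le\sigma\le2^m$. The total over all $\rho$ is at most $4\varepsilon N$.

(b) A *phase* is a maximal range on which $\sigma$ is constant. In a phase of $z$ positions, discard the last $\lfloor\varepsilon z\rfloor$.

(c) Discard the positions for which $\lfloor\log\sigma(u)/(12\log m)\rfloor$ lies in the least populated residue class modulo $1/\varepsilon$.

Rules (b) and (c) each lose at most $\varepsilon N$ jobs.

*Forming legs.* Consider a phase of value $\sigma$. Apply (2), with $u$ its last position, to the part left by (b). This gives $O(1)$ blocks of excess less than $2\sigma$. Cut the surviving jobs of each block greedily into maximal pieces of excess at most $\sigma/16$, measured from the first departure to the last arrival. Each cut accounts for more than $\sigma/16$ of the block's excess. Hence the phase has at most $K=O(1)$ pieces.

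Discard the first and last job of each piece. This loses at most $2K(m+1)\le\varepsilon N$ jobs. If other jobs remain in the piece, they form the route of a leg of tolerance $\sigma/8$, whose corners are the two discarded locations. Lengthen this leg by $\sigma/(32K)$ of waiting.

The total waiting inserted up to the end of the phase is at most $\sigma/16$. This gives (1), the spare time, and property (i). Rule (c) gives property (ii).

For (iii), let $u$ be the position of the last corner of leg $i$. Let $\rho\ge1$ be the least power of two with $m/\rho\le y/2$. By (2), the range $[1,u]$ has a partition into $O(1+\log\rho)$ blocks remote from $u+w_\rho$. The legs inside one block form a group. Since $u$ survived (a), the excess of this group is at most

$$2\cdot2^{y/2}\sigma(u)+\sigma(u)/16\le2^yS_i .$$

Every other leg contains a boundary between blocks, and forms a group by itself. □

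We next arrange that, near the corners, different eras use different ranges of deadlines. Number the jobs in nondecreasing order of deadline. For an era $E$, let $\lambda_E$ be its least tolerance divided by $m^4$. By (ii), earlier eras have tolerances at most $\lambda_E/m^8$.

The *zones* of $E$ are the connected components of the union of the closed balls of radius $(1+\sqrt q)\lambda_E$ around all corners of the plan. There are $O(m)$ zones, each of diameter $O(m\lambda_E)$. Each lies in one zone of every later era.

**Lemma 2.** The jobs can be reassigned among the legs so that the following holds for every era $E$ and every zone $Y$ of $E$. The jobs of $Y$ served before era $E$ have smaller numbers than those served in era $E$ or later. Moreover, leg $i$ retains spare time $S_i/(8K)$, and (1) holds with $2S_i$ in place of $3S_i$.

**Proof:** Treat the eras in chronological order. For a zone $Y$ of $E$, let $u$ be the lowest numbered job of $Y$ served in era $E$ or later. If there is none, do nothing. Otherwise take the jobs of $Y$ that are served before era $E$ and have numbers above $u$, and insert them immediately after $u$. This establishes the property for $(E,Y)$.

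The property is preserved for an earlier era and one of its zones $Y'\subseteq Y$. Indeed, every job of $Y'$ still served before that era has a number below $u$, whereas every moved job has a number above $u$.

Insert the moved jobs leg by leg, in their existing order. By (i), those taken from leg $i'$ can be served in time at most $\operatorname{diam}Y+S_{i'}$. An insertion therefore costs $O(m^2\lambda_E)$, and all the insertions for $E$ cost $O(m^3\lambda_E)$.

Leg $i$ receives jobs only when its own era or an earlier one is treated. Since the $\lambda_E$ grow geometrically, it uses $O(S_i/m)$ of its spare time in all. Finally, a moved job has deadline at least $d_u$ and lies within $\operatorname{diam}Y$ of $x_u$. The resulting losses in (1) sum to $O(S_i/m^3)\le S_i$. □

A *dissection* is determined by an orthonormal coordinate system and a shift in $[0,2^m)^q$. For each power of two $\lambda\in[2^{-m},2^m]$, it divides space into half-open cubes of side $\lambda$, called *cells*, by a grid with a vertex at the shift. A cell of side $2^{-m}$ contains at most one job.

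**Lemma 3.** There is a constant-size set of rational coordinate systems with the following property. For one of them and some shift, the routes can be reordered or emptied, with a loss of at most $3\varepsilon N$ jobs, so that:

(a) all jobs lie in one cell of side $2^m$;

(b) for every $\lambda$, every corner is at distance at least $\lambda/m^3$ from the hyperplanes of the grid of side $\lambda$;

(c) the jobs of any one route in any one cell form $O(1)$ runs of consecutive jobs;

(d) every job of leg $i$ is early by at least $S_i$.

**Proof:** Let $c>0$ be a small constant. In a uniformly random coordinate system, a given unit vector has all its coordinates at least $2c$ in absolute value with probability at least $1-\varepsilon$. Rational orthogonal matrices are dense, so they contain a finite $c$-net. For some system in this net, the legs whose direction $\nu=(b_i-a_i)/\|b_i-a_i\|$ has a coordinate below $c$ in absolute value carry at most $\varepsilon N$ jobs. Empty these legs.

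View any other route as a polygonal path from $a_i$ to $b_i$. Suppose an edge vector $z$ has a coordinate whose sign is opposite to that of $\nu$. Then $z/\|z\|$ is at distance at least $c$ from $\nu$, so $\|z\|-\nu\cdot z\ge c^2\|z\|/2$. The sum of $\|z\|-\nu\cdot z$ over all edges is at most $S_i$. Such edges therefore have total length $O(S_i)$, and

$$\sum_z\|z\|_1-\|b_i-a_i\|_1=O(S_i). \tag{3}$$

Choose the shift uniformly. Let $|u,w|_\lambda$ be $\lambda$ times the number of hyperplanes of the grid of side $\lambda$ that separate $u$ and $w$. Define

$$\Psi_\lambda=\sum_{\text{edges }(u,w)}|u,w|_\lambda-|a_i,b_i|_\lambda\ \ge0 .$$

For the smallest $\lambda$, its expectation is the left side of (3).

Let $g$ be a large constant, and treat the sides $\lambda$ in increasing order. Suppose more than $2qg^q$ edges leave a cell of side $\lambda$. Divide the cell into $g^q$ equal cubes. Two of these edges, $(u,u')$ and later $(w,w')$, start in the same small cube and end beyond the same face of the cell. Reverse the path from $u'$ to $w$, which replaces these edges by $(u,w)$ and $(u',w')$.

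This move adds at most $2\|u-w\|\le2\sqrt q\,\lambda/g$ to the length, and decreases $\Psi_\lambda$ by at least $2\lambda$. It does not increase the number of edges with exactly one end in any given cell of side at most $\lambda$, since neither removed edge had both ends in such a cell. Repeat it as long as possible, with a fixed rule for choosing the pair of edges. After all sides have been treated, (c) holds.

When side $\lambda$ has been treated, the path depends only on the shift modulo $\lambda$. Given this information, each hyperplane belongs to the next grid with probability $1/2$. The conditional expectation of $\Psi_{2\lambda}$ thus equals the current $\Psi_\lambda$. The expected sum of all decreases is consequently bounded by (3), and the expected added length is $O(S_i/g)$.

Choose $g$ so that this is at most $\varepsilon S_i/(8K)$. The new route then fits in its leg with probability at least $1-\varepsilon$. Empty it if it does not fit. With probability at least $1/2$, at most $2\varepsilon N$ jobs are lost in this way.

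There are $O(m)$ corners and $O(m)$ sides, and $D\le2^{m/2}$. Hence (a) or (b) fails with probability $O(1/m)$, and a suitable shift exists.

Finally, a job $j$ of leg $i$ is completed by time $\beta_i-\|b_i-x_j\|\le\alpha_i+\|x_j-a_i\|+S_i$. Lemma 2 now gives (d). □

No job has changed leg, so the separation property of Lemma 2 still holds. The plan has at least $(1-11\varepsilon)N$ jobs.

## 4. Dynamic programming algorithm

The algorithm uses a dissection only through the partitions that it induces on the jobs. In each coordinate system of Lemma 3, the locations have a constant common denominator $Q$. The shifts whose coordinates are multiples of $2^{-m}/Q$ therefore produce all possible partitions. There are $2^{O(m)}$ such shifts. Cells without jobs are ignored, and in every other cell $X$ we fix one job location $x_X$.

A *descriptor* is a quadruple $(p,p',\tau,\ell)$ of two points and two numbers. A sequence of jobs *realizes* it if a vehicle leaving $p$ at time $\tau$ serves these jobs on time and reaches $p'$ after at most $\ell$ time units.

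The descriptor *covers* a list $(p_t,p'_t,\tau_t,\ell_t)$, $t=1,\dots,k$, if

$$\tau+w_t\le\tau_t\quad(t=1,\dots,k),\qquad w_{k+1}\le\ell, \tag{4}$$

where $p_{k+1}=p'$, $w_1=\|p-p_1\|$ and $w_{t+1}=w_t+\ell_t+\|p'_t-p_{t+1}\|$. In that case, a concatenation of realizations of the list realizes the descriptor. In all tests, distances are rounded up to multiples of $2^{-4m}$, which preserves this implication.

A *profile* for $X$ is a list of descriptors, each written as follows:

- the exponents of three powers of two $\pi,\pi',\theta\in[2^{-3m},2^m]$;
- the vectors $q(p-x_X)/\pi$ and $q(p'-x_X)/\pi'$;
- the number $\ell/\pi'$;
- the number $\tau/\theta-\lfloor\tau^-/\theta\rfloor$, where $\tau^-$ is the value of $\tau$ in the preceding descriptor, or 0 for the first.

All these quantities must be integral, and they are written in a self-delimiting binary code. A profile is *short* if it can be written with at most $C_1m$ bits. The constant $C_1$ is supplied by Lemma 6.

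A *state* $(X,J,P)$ consists of a cell $X$, an interval $J$ of job numbers and a short profile $P$. Its value $f(X,J,P)$ counts the jobs in disjoint realizations of the descriptors of $P$, using only jobs of $X$ with numbers in $J$. The empty profile has value 0. All other values are initially $-\infty$.

**ALGORITHM PROFILES**

**Step 0.** (Small schedules.) For each $k<C_0m$, look for a feasible schedule of $k$ jobs by color-coding (Alon, Yuster and Zwick, 1995). One can construct, in time $2^{O(k)}n^{O(1)}$, a family of $k$-colorings such that every set of $k$ jobs receives distinct colors in some member. For each coloring, compute the earliest feasible completion time for every set of colors and every last job. Then perform Steps 1 to 3 for each dissection in which one cell contains all jobs.

**Step 1.** (Smallest cells.) Let $X$ have side $2^{-m}$ and contain job $j\in J$. Give value 1 to each short profile consisting of one descriptor realized by $j$.

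**Step 2.** (Combination.) Treat the larger cells by increasing side, and for each cell treat the intervals $J$ by increasing length. Try both kinds of split:

- keep $X$ and divide $J$ into two intervals;
- keep $J$ and divide $X$ into its at most $2^q$ children.

Choose a short profile for each part. Interleave these lists, preserving the order of each, and cut the result into consecutive nonempty sublists. If the descriptors of $P$ cover these sublists one by one, the sum of the values of the parts is a candidate for $f(X,J,P)$. Keep the largest candidate.

**Step 3.** (Closing.) For the top cell and $J=\{1,\dots,n\}$, take the best profile with a single descriptor satisfying $\|p\|\le\tau$. Recover its schedule.

**Step 4.** (Termination.) Return the largest schedule found. □

The parts in Step 2 have disjoint job sets. By induction and (4), every finite value is attained by disjoint realizations, so the output is feasible.

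There are $2^{O(m)}$ states. A short profile has $O(m)$ descriptors, so each state has $2^{O(m)}$ choices of parts, interleavings and cuts. The running time is therefore $(nD)^{O(1)}$.

## 5. Performance analysis

If $N<C_0m$, Step 0 finds a schedule of $N$ jobs, since the rounding errors total less than 1. Otherwise, fix the plan and the dissection of Section 3. We exhibit states that reproduce this plan.

Say that an era $E$ *separates* a cell $X$ if $X$ has side at most $\lambda_E$ and contains a point within distance $\lambda_E$ of a corner. Then $X$ lies in a zone of $E$.

We build a tree whose nodes are pairs $(X,I)$, where $I$ is a run of consecutive eras. The root consists of the top cell and all eras. A node whose cell has side $2^{-m}$ is a leaf. At any other node:

- if some era of $I$ other than the first separates $X$, split $I$ just before that era;
- otherwise, split $X$ into its children and keep $I$.

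The tree has depth $O(m)$. By Lemma 2, each split of $I$ corresponds to a threshold on the job numbers. We can thus attach to each node an interval $J$ containing its jobs, so that the splits are those of Step 2. A split with an empty part of $J$ is simply omitted in the algorithm, since a descriptor that covers a single descriptor also covers everything the latter covers.

Concatenate the routes of the plan. A *visit* of $(X,I)$ is a maximal run of consecutive jobs that lie in $X$ and belong to eras of $I$. Its first and last jobs are its *ends*. Each visit of an internal node is a concatenation of visits of its children. A leg is *active* at a node if it contains an end of one of its visits. By Lemma 3(c), it contains $O(1)$ such ends.

Fix a node whose cell has side $\lambda$. Renumber its active legs $1,\dots,k$, and choose a job of $X$ in each. Let $T_i$ be the time between the completions of the chosen jobs of legs $i-3$ and $i+2$. If either leg does not exist, put $T_i=2^m$. Then $T_i$ bounds:

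- the duration of leg $i$;
- the duration of any visit with an end in leg $i$;
- the time from the start of the preceding visit, or from time 0 if there is none, to the start of a visit beginning in leg $i$.

**Lemma 4.** At every node, $k=O(\log m)$ and

$$\sum_{i=1}^k\log\Big(2+\frac{T_i+\lambda}{S_i}\Big)=O(m).$$

**Proof:** Let $E$ be the last era of $I$, and put $\Lambda=\max\{\lambda,\lambda_E\}$. Call a leg of $I$ *fine* if its tolerance is at most $\Lambda/m^8$. All other legs of $I$ belong to $E$, so there are $O(\log m)$ of them.

Suppose a fine leg exists. We claim that every corner is at distance at least $\Lambda/m^3$ from the boundary of $X$. If $\lambda\ge\lambda_E$, this is Lemma 3(b). Otherwise the fine leg precedes $E$, so $E$ is not the first era of $I$. By construction, $E$ does not separate the parent cell of $X$. This parent has side at most $\lambda_E$, so all corners are farther than $\lambda_E=\Lambda$ from it.

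Now take a group of consecutive fine legs spanning excess at most $\Lambda/m^7$. We show that at most four of them are active. If

$$\|u-z\|+\|z-w\|\le\|u-w\|+e,$$

then $z$ lies in an ellipsoid with foci $u$ and $w$. It is therefore within $\frac12\sqrt{e^2+2e\|u-w\|}$ of the segment $uw$. For $u,w\in X$ and $e\le\Lambda/m^7$, this distance is less than $\Lambda/m^3$.

Apply this to the first and last jobs of the group that lie in $X$. Every corner passed between them lies in $X$, at depth at least $\Lambda/m^3$. Apply it again to each leg joining two such corners. Since $X$ is convex, the whole route of that leg lies in $X$. The jobs of these intermediate legs are consecutive, so only the first and last of them can be ends. At most four legs of the group are thus active.

Property (iii) with $y=10$ divides the fine legs into $O(\log m)$ such groups. Hence $k=O(\log m)$.

For the sum, note that its $i$-th term is at most

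$$2+\log^+(\Lambda/S_i)+\log^+(T_i/\Lambda).$$

Let $y\ge y_0=(14+24/\varepsilon)\log m$. We bound the number of legs for which either logarithm is at least $y$.

First, the legs of $I$ with tolerance at most $2^{-y}\Lambda$ are fine. Property (iii), applied with $y/2$ at the last of them, divides them into $O(1+\log^+(m/y))$ groups. Each group has excess at most $2^{-y/2}\Lambda\le\Lambda/m^7$, and so contains at most four active legs.

Second, all tolerances in $I$ are at most $m^{4+12/\varepsilon}\Lambda$. Property (iii), applied with $y/2$ at the last leg of $I$, gives $O(1+\log^+(m/y))$ groups of excess at most $2^y\Lambda/m$. If active legs $i-3$ and $i+2$ exist and lie in the same group, then

$$T_i\le2^y\Lambda/m+\sqrt q\,\lambda<2^y\Lambda .$$

Thus each group accounts for $O(1)$ indices with $T_i\ge2^y\Lambda$.

Both logarithms are at most $3m$. The required sum is therefore at most

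$$O(ky_0)+\int_0^{3m}O\big(1+\log^+(m/y)\big)\,dy=O(m). \qquad\square$$

We return to the original numbering of the legs, and define a descriptor for every visit. Put $H_i=\beta_i-\alpha_i+S_i$. Let $\pi_i(z)$ be the largest power of two not exceeding

$$m^{-3}S_i\min\{1,z/H_i\}.$$

We make room for rounding by inserting idle time in the trajectory, from the leaves of the tree upwards. Consider a visit to a cell of side $\lambda$, with first job $u$ in leg $i$ and last job $w$ in leg $i'$.

Its *inner span* is defined as follows. At a leaf, it is the handling interval of the job. At any other node, it runs from the start of the span of its first child visit to the end of the span of its last. Let $z$ be $\lambda$ plus the length of the inner span, and put

$$\pi=\pi_i(z),\qquad \pi'=\pi_{i'}(z).$$

Insert idle time $4\pi$ just before the inner span, charged to leg $i$. Insert $4\pi'$ just after it, charged to leg $i'$. The enlarged interval is the *span* of the visit. Later insertions may translate a span but do not change its length.

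Let $[s',f']$ and $[s,f]$ be the inner span and the span after all insertions. Let $\gamma$ be the depth of the node, and put $\theta=S_i/m^3$. The descriptor of the visit is chosen as follows:

- $p$ and $p'$ are the points nearest to $x_u$ and $x_w$ in the lattices $x_X+(\pi/q)\mathbb Z^q$ and $x_X+(\pi'/q)\mathbb Z^q$;
- $\tau$ is the least multiple of $\theta$ that is at least $s+\pi+\gamma\theta$;
- $\ell$ is the largest multiple of $\pi'$ that is at most $(f-\pi')-(s+\pi)$.

Then $\|p-x_u\|\le\pi/2$, $\|p'-x_w\|\le\pi'/2$, and

$$\ell\ge f'-s'+3\pi+2\pi'. \tag{5}$$

The numbers $\pi,\pi',\theta$ lie in $[2^{-3m},2^m]$. In particular, rounding a distance upwards costs less than $\pi/2$ and less than $\pi'/2$.

**Lemma 5.** The idle time charged to legs $1,\dots,i$ is $O(S_i/m)$. The descriptors pass all the tests of Steps 1, 2 and 3.

**Proof:** Let $W$ be the idle time charged to leg $i$. Each cell occurs in $O(m)$ nodes whose runs contain the era of this leg. These nodes can therefore be divided into $O(m^2)$ families, each consisting of nodes with distinct cells of a common side $\lambda$.

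Consider the visits of one family that have an end in leg $i$. At most two of them extend outside the leg. The others have nonoverlapping inner spans, of total length at most $H_i+W$. The route meets $O(1+H_i/\lambda)$ cells, so by Lemma 3(c) the number of these visits is $O(1+H_i/\lambda)$. Over the family,

$$\sum\min\{1,z/H_i\}=O(1+W/H_i).$$

Hence $W=O(S_i/m)(1+W/H_i)$. Since $S_i\le H_i$ and $m$ is large, $W=O(S_i/m)$. Property (i) and the geometric growth of the tolerances give the first claim.

*Step 1.* At a leaf, $f'=s+4\pi+h_u$. A vehicle leaving $p$ at time $\tau$ completes $u$ by time

$$\tau+\pi+h_u\le f'+(\gamma+1)\theta .$$

This exceeds the completion time of $u$ in the plan by $O(S_i/m)$. By Lemma 3(d), it is at most $d_u$. The duration test follows from (5).

*Step 2.* Let a visit be the concatenation of child visits $1,\dots,k$. Give their quantities the corresponding subscripts; in particular, $\pi_t$ and $\pi'_t$ now denote the precisions of child visit $t$. The trajectory travels from the last job of visit $t$ to the first job of visit $t+1$ during $[f_t,s_{t+1}]$. With rounded distances, therefore,

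$$\ell_t+\|p'_t-p_{t+1}\|\le(s_{t+1}+\pi_{t+1})-(s_t+\pi_t).$$

Also $\|p-p_1\|\le\pi+\pi_1$ and $s_1=s'$. The quantities in (4) thus satisfy

$$w_t\le\pi+s_t+\pi_t-s'\quad(t\le k),\qquad w_{k+1}\le\pi+f'-s'+\pi'\le\ell .$$

Tolerances are nondecreasing along the plan, so $\theta_t\ge\theta$. Since $\tau\le s'-3\pi+(\gamma+1)\theta$, we get

$$\tau+w_t\le s_t+\pi_t+(\gamma+1)\theta_t\le\tau_t .$$

*Step 3.* The root has a single visit, and $\tau\ge s+\pi\ge\|x_u\|+\pi$. This is at least the rounded value of $\|p\|$. □

**Lemma 6.** At every node, the descriptors of the visits, in chronological order, form a short profile.

**Proof:** Number the active legs as in Lemma 4. Each exponent takes $O(\log m)$ bits. Every other integer in the code is attached to one end of a visit. The entries for $p$ and $\tau$ are attached to its first job, and those for $p'$ and $\ell$ to its last job. Suppose this end lies in active leg $i$. We have $H_i\le T_i+S_i$.

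For an entry of a position vector, the displacement from $x_X$ is $O(\lambda+\pi_i(z))$. Since $z\ge\lambda$,

$$\lambda/\pi_i(z)\le2m^3\max\{\lambda,H_i\}/S_i .$$

For the duration, $\ell=O(z)$, and $z\le T_i+S_i+\lambda$ by Lemma 5. Moreover,

$$z/\pi_i(z)\le2m^3\max\{z,H_i\}/S_i .$$

For the starting time, Lemma 5 gives $|\tau-\tau^-|\le T_i+O(S_i)$, and the unit is $\theta=S_i/m^3$.

Each of these integers therefore takes

$$O\Big(\log m+\log\Big(2+\frac{T_i+\lambda}{S_i}\Big)\Big)$$

bits. Only $O(1)$ integers are attached to each active leg. By Lemma 4, the whole profile takes $O(\log^2m)+O(m)=O(m)$ bits. This fixes $C_1$. □

**Proof of Theorem 3:** By Lemma 6, each node of the tree defines a state. By Lemma 5 and induction from the leaves, the value of this state is at least the number of jobs in the visits of the node. (When a split is omitted, the descriptors of the node cover directly the descriptors used one level further down.) Step 3 therefore finds a schedule with at least $(1-11\varepsilon)N$ jobs. Feasibility and the running time were established in Section 4. □

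## 6. Conclusion

For Euclidean travel times in fixed dimension, with handling times and integer data, the number of on-time jobs can be approximated within any fixed accuracy in time polynomial in $n$ and $D$. The deadlines may be in any order, and none is violated. The proof rests on property (iii): after a small fraction of the jobs is omitted, the past of the schedule is nearly straight, with few pieces at coarse precision and only logarithmically more at fine precision.

The exponent of the running time grows rapidly with $1/\varepsilon$ and $q$, and the algorithm is not meant for computation. Two questions remain open here. The first is whether the dependence on $D$ in Theorem 1 can be made polynomial in $\log D$. The second is whether the scheme extends to non-Euclidean shoreline matrices or to all doubling metrics. Lemmas 1 and 2 use only the triangle inequality, so the difficulty there lies in the spatial decomposition.
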